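# Polynomial bounds for subgradient optimization with perturbed costs and right-hand sides

Claude

*Autonomous unpublished manuscript*

We study the subgradient method on Lagrangian duals of linear programs whose costs and right-hand sides receive small Gaussian perturbations. The matrix is arbitrary, apart from scaling, and is not perturbed. We assume either that the variables lie in a 0-1 polytope described by inequalities with small integer coefficients, or that every column cost is perturbed independently. With high probability, either the problem is infeasible or the step-halving rule of Held, Wolfe and Crowder, with a polynomial halving period, converges linearly to the optimum. Polynomially many further steps, taken with slightly shifted right-hand sides, then yield an exact primal solution. The main tool is a polynomial error bound that holds, with high probability after a random shift, for any maximal monotone operator with bounded domain.

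## 1. Introduction

Lagrangian relaxation of a large linear program leads to the problem

$$\text{maximize } w(\pi),\quad \pi\in S,\qquad w(\pi)=\min\{c_k+\pi\cdot v_k:\ k=1,\dots,K\}, \tag{1.1}$$

where $S=\{\pi\in E^n:\pi_i\ge0\text{ for }i\in I\}$. The number $K$ of columns may be exponential. An *evaluation* at $\pi$ returns $w(\pi)$ and one column attaining the minimum, whose vector we denote by $v(\pi)$. The linear program dual to (1.1) is

$$\min\Big\{\sum_k c_k\mu_k:\ \mu\ge0,\ \sum_k\mu_k=1,\ \sum_k\mu_kv_{ki}\le0\ (i\in I),\ \sum_k\mu_kv_{ki}=0\ (i\notin I)\Big\}. \tag{1.2}$$

When (1.2) is feasible, we write $w^*$ for the common optimal value.

Held, Wolfe and Crowder [13] attacked (1.1) by subgradient steps whose scale is halved periodically. Such steps can stall short of the optimum, but their experiments nearly always showed linear convergence. They closed with two questions. Does the method work as well on general decomposable linear programs? And can the columns it generates be used efficiently, as a "core problem", to obtain an exact solution?

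Goffin [10] showed that geometrically decreasing steps give a linear rate governed by a condition number. Polynomial bounds are known for special matrices, such as totally unimodular ones [16], but in general the relaxation method is not polynomial [11]. Averaging the columns recovers a primal solution in the limit [15].

We answer the two questions in the sense of smoothed analysis [21]: an adversary chooses the problem, and some of its data are then slightly perturbed. Throughout, $0<\sigma\le1$ and $0<\delta<1$, and $|\cdot|$ is the Euclidean norm. To *perturb* numbers is to add independent $N(0,\sigma^2)$ variables to them. We consider two models.

**Model A (decomposable programs).** The problem is

$$\min\{c\cdot x:\ x\in P,\ (Ax-b)_i\le0\ (i\in I),\ (Ax-b)_i=0\ (i\notin I)\}. \tag{1.3}$$

Here $A$ is any real $m\times N$ matrix of operator norm at most 1, and $d=m+N$. The polytope $P$ has 0-1 vertices. It is defined by any number of inequalities $a\cdot x\le\beta$ with $a$ integral and $|a|\le\Delta$, where $\Delta\ge1$. The vector $(c,b)$ is a perturbation of an arbitrary vector of norm at most $d$.

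The first $n\ge1$ rows, $(A_1,b_1)$, are priced. The other rows, together with $P$, define the subproblem polytope $X$. Its vertices $x_k$ give $c_k=c\cdot x_k$ and $v_k=A_1x_k-b_1$.

**Model B (arbitrary columns).** Here $S=E^n$ and $v_k=a_k-b$, with arbitrary fixed vectors $|a_k|\le1$. The $c_k$ are perturbations of numbers in $[-1,1]$, and $b$ is a perturbation of a vector of norm at most 1.

**Theorem 1.1.** *For a sufficiently large absolute constant $C$, put*

$$\kappa=\frac{C\,d^9\Delta^2}{\sigma^3\delta^5}\ \text{ in Model A},\qquad \kappa=\frac{C\,n^5\log(8K/\delta)}{\sigma^3\delta^3}\ \text{ in Model B}.$$

*With probability at least $1-\delta$, either the linear program is infeasible or both of the following hold.*

(a) *Let $\bar w=w^*+h$ be any overestimate, $h>0$. Start the halving rule (2.3) at $0$, with period $\ell\ge20\kappa^2(1+\log^+(\kappa/h))$. Then*

$$w^*-w(\pi^j)\le10\kappa h\,2^{-\lfloor j/\ell\rfloor}\qquad\text{for all }j\ge\ell .$$

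(b) *One such run, $2n$ further runs with shifted right-hand sides, and the solution of one linear system give an exact optimal solution of the linear program. They use $O(\kappa^2(n^{3/2}+\log^2\kappa))$ evaluations in all.*

The bounds do not involve the subdeterminants or the encoding length of the matrix.

The usual smoothed analyses of the simplex method [21, 5], of condition numbers [9], and of gradient methods for matrix games [2] perturb every matrix entry. That destroys the structure on which decomposition depends. Kelner and Spielman [14] and Bach, Black, Huiberts and Kafer [4] analyze simplex methods without perturbing the matrix, and Beier and Vöcking [6] show that perturbed costs separate the best 0-1 solution from the next best. Our arguments for gaps in reduced costs are in their spirit. We also need to control the conditioning of the optimal basis of an arbitrary matrix. Known linear rates for first-order methods, such as [3], depend on constants of this kind.

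Theorem 3.1 supplies this control for all maximal monotone operators with bounded domain. It is a quantitative counterpart, polynomial in the dimension, of results on almost-everywhere regularity [17, 1, 8].

Section 2 isolates the property of $w$ that the halving rule needs. Section 3 proves the error bound, and Sections 4 and 5 establish the property in the two models. Section 6 obtains exact solutions.

## 2. The subgradient method

Suppose that $|v_k|\le G$ for all $k$, where $1\le G\le\kappa$, and put

$$\alpha=G/\kappa,\qquad \rho=\kappa^{-2}.$$

Call $w$ *$\kappa$-regular* if it has a maximizer $\pi^*$ on $S$, with $|\pi^*|\le\kappa$, such that:

(i) for all $\pi\in S$,
$$w^*-w(\pi)\ge\alpha|\pi-\pi^*|; \tag{2.1}$$

(ii) if $\pi\in S$ and $|\pi-\pi^*|\le\rho$, then every column attaining the minimum at $\pi$ also attains it at $\pi^*$;

(iii) each $\pi_i^*$ with $i\in I$ is either zero or greater than $2\rho$.

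Concavity and (2.1) give

$$v(\pi)\cdot(\pi^*-\pi)\ge w^*-w(\pi)\ge\alpha|\pi-\pi^*|. \tag{2.2}$$

Let $\Pi_S$ denote projection on $S$. The *halving rule* with integer period $\ell$ is

$$\pi^{j+1}=\Pi_S\big(\pi^j+t_jv(\pi^j)\big),\qquad t_j=\lambda_j\,\frac{\bar w-w(\pi^j)}{\max\{|v(\pi^j)|,\alpha\}^2},\qquad \lambda_j=2^{-\lfloor j/\ell\rfloor}. \tag{2.3}$$

This is the fixed-period stage of the rule in [13], with a safeguard in the denominator. By (2.2), the safeguard can be active only at $\pi^*$ itself.

**Theorem 2.1.** *Let $w$ be $\kappa$-regular, $\pi^0=0$, $h=\bar w-w^*>0$, and $\ell\ge20\kappa^2(1+\log^+(\kappa/h))$. Then for $j\ge\ell$,*

$$|\pi^j-\pi^*|\le10\lambda_jh/\alpha,\qquad w^*-w(\pi^j)\le10\lambda_j\kappa h .$$

**Proof.** Consider one step. Let $D$ and $D_+$ be the distances to $\pi^*$ before and after it. Put $e=w^*-w(\pi^j)$ and $H=h/\alpha$. Since projection is nonexpansive and $\lambda\le1$, (2.2) gives

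$$D_+^2\le D^2-2te+t\lambda(h+e)\le D^2-t(e-\lambda h).$$

If $e\ge2\lambda h$, then $D_+^2\le D^2-t\alpha D/2$, and hence $D_+\le D-t\alpha/4$. Moreover $t\ge\lambda(h+\alpha D)/G^2$.

If $e<2\lambda h$, then $D\le2\lambda H$, and the step has length at most $3\lambda H$. In either case,

$$D_+\le\max\Big\{5\lambda H,\ D-\frac{\lambda(H+D)}{4\kappa^2}\Big\}. \tag{2.4}$$

In the first period $\lambda=1$, so at its end $D\le\max\{5H,\ \kappa\exp(-\ell/(4\kappa^2))\}=5H$.

By induction, each later period starts with $D\le10\lambda H$. Relation (2.4) preserves this bound, and gives $D\le5\lambda H$ from step $\lceil20\kappa^2\rceil$ of the period onward. This proves the first assertion. The second follows because $w$ is $G$-Lipschitz. ∎

## 3. The monotone problem

A set-valued map $T$ on $E^d$ is *monotone* if $(u-u')\cdot(z-z')\ge0$ whenever $u\in T(z)$ and $u'\in T(z')$. It is *maximal* if it has no proper monotone extension. We use three classical facts.

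*Minty's theorem* [18]. If $T$ is maximal monotone and $\varepsilon>0$, then each $a\in E^d$ is uniquely of the form $u+\varepsilon z$ with $u\in T(z)$. Both $u$ and $\varepsilon z$ are nonexpansive functions of $a$. The sets $T^{-1}(u)$ are convex.

*The area formula.* For a Lipschitz map $\Phi:E^d\to E^d$ and a measurable set $B$,
$$\int_B|\det\nabla\Phi|=\int\#\big(B\cap\Phi^{-1}(u)\big)\,du .$$

*The Stein–Strömberg inequality* [22]. For integrable $f\ge0$, let $f^*(a)$ be the supremum of the averages of $f$ over Euclidean balls centered at $a$. Then $\operatorname{vol}\{f^*>t\}\le C_0\,d\,t^{-1}\int f$, where $C_0$ is absolute.

Alberti and Ambrosio [1] used the first two facts to study the geometry of monotone maps. The third will keep our constants polynomial in $d$.

**Theorem 3.1.** *Let $T$ be maximal monotone on $E^d$, with domain in the ball $|z|\le R$. Let $u$ be a perturbation of any vector $\bar u$. With probability at least $1-\delta$, the inclusion $u\in T(z)$ has a unique solution $z^*$, and*

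$$|z'-z^*|\le\Lambda\,|u'-u|\quad\text{whenever }u'\in T(z'),\qquad \Lambda=\frac{C_1d^{5/2}R}{\sigma\delta}, \tag{3.1}$$

*where $C_1\ge1$ is an absolute constant.*

**Proof.** Fix $\varepsilon>0$, put $\eta=\varepsilon R$, and define $\Phi(u+\varepsilon z)=u$ for $u\in T(z)$. The map $\Phi$ is nonexpansive and moves no point by more than $\eta$. By Brouwer's theorem it is onto, so the inclusion has a solution for every $u$.

The fibers of $\Phi$ are convex. By the area formula, almost every fiber meets a given ball $B$ in a finite set, and therefore in at most one point. Thus the function $\varphi=1-|\det\nabla\Phi|\ge0$ satisfies

$$\int_B\varphi=\operatorname{vol}B-\operatorname{vol}\Phi(B). \tag{3.2}$$

Put $\gamma=1/(12\sqrt d)$. Call $u$ *bad* if there are $z,z',u'$ with $u\in T(z)$, $u'\in T(z')$ and

$$|u'-u|<\gamma^2l,\qquad\text{where } l=\varepsilon|z'-z|.$$

If $u$ is not bad, its solution is unique and the inequality in (3.1) holds with $\Lambda=144d/\varepsilon$. We show that $\Phi$ loses volume near every bad point, and that it loses little volume in total.

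Let $u$ be bad. Put $a=u+\varepsilon z$ and $r=\gamma l\le\eta$, and let $e$ be the unit vector along $z'-z$. Take any point $a''=u''+\varepsilon z''$ of the ball $B(a,r)$, with $u''\in T(z'')$. Then $|u''-u|\le r$ and $\varepsilon|z''-z|\le r$. Monotonicity between $z''$ and $z'$ gives

$$l\,(u''-u')\cdot e\le(u''-u')\cdot\varepsilon(z''-z)\le(r+\gamma^2l)\,r .$$

Consequently $(u''-u)\cdot e\le3\gamma r$. So $\Phi(B(a,r))$ lies in the part of $B(u,r)$ below height $3\gamma r$ in the direction $e$. A coordinate of a uniform point of the unit ball has density at most $\sqrt d$, so this part has relative volume at most $\frac12+3\gamma\sqrt d=\frac34$. By (3.2),

$$\text{the average of }\varphi\text{ over }B(a,r)\text{ is at least }\tfrac14 . \tag{3.3}$$

Now write $B_s$ for the ball of radius $s$ about $\bar u$, and suppose that $2d\eta\le s$. Since $\Phi(B_{s+2\eta})\supseteq B_s$, (3.2) gives

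$$\int_{B_{s+2\eta}}\varphi\le\big((1+2\eta/s)^d-1\big)\operatorname{vol}B_s\le\frac{4d\eta}{s}\operatorname{vol}B_s .$$

Let $f$ equal $\varphi$ on $B_{s+2\eta}$ and zero elsewhere. For a bad $u\in B_s$, the ball in (3.3) lies in $B_{s+2\eta}$. Hence $u\in\Phi(\{f^*>1/5\})$.

The map $\Phi$ does not increase volume. By the Stein–Strömberg inequality, the bad points therefore occupy a fraction at most $C_2d^2\eta/s$ of $B_s$. Taking $C_2\ge2$ makes this true also when $2d\eta>s$.

Finally, the Gaussian law is a mixture of the uniform laws on the balls $B_s$, with $s^2/\sigma^2$ distributed as $\chi^2_{d+2}$. For this mixture $\mathbb E\,s^{-1}\le(\mathbb E\,s^{-2})^{1/2}=1/(\sigma\sqrt d)$. So $u$ is bad with probability at most $C_2d^{3/2}\varepsilon R/\sigma$. Choose $\varepsilon$ to make this equal to $\delta$. ∎

The factor $R/(\sigma\delta)$ is necessary. If $T$ is the normal cone map of the interval $[-R,R]$ and $\bar u=0$, the best constant in (3.1) is $2R/|u|$.

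Before returning to linear programs we note a general consequence, obtained by Rockafellar's argument [20].

**Corollary 3.2.** *Suppose (3.1) holds. Let $H$ be symmetric with eigenvalues in $[1,\beta]$, and write $|z|_H^2=z\cdot Hz$. The proximal iteration $u\in T(z^{j+1})+H(z^{j+1}-z^j)$ satisfies, from any starting point,*

$$|z^{j+1}-z^*|_H^2\le\frac{|z^j-z^*|_H^2}{1+(\beta\Lambda)^{-2}} .$$

**Proof.** Monotonicity gives $|z^{j+1}-z^*|_H^2\le|z^j-z^*|_H^2-|z^{j+1}-z^j|_H^2$. By (3.1), $|z^{j+1}-z^*|_H\le\beta\Lambda|z^{j+1}-z^j|_H$. ∎

For example, consider the saddle function $f(x)+c\cdot x+y\cdot(Ax-b)-g(y)$ with $\|A\|\le1$. The Chambolle–Pock method [7] with both steps equal to $\frac12$ is such an iteration, with $\beta=3$ [12]. Once $b$ and $c$ are perturbed, it therefore converges linearly at a polynomial rate with high probability. This holds for arbitrary closed proper convex $f$ and $g$ with polynomially bounded domains.

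## 4. The decomposable linear programming problem

If $P$ is the unit cube, then $\Delta=1$, and Model A contains every linear program with bounded variables, after scaling. Any of its rows may be chosen for pricing.

One may also take for $P$ the polytope of assignments, 1-trees, matchings, or unit flows with unit capacities, or any product of these. Then $\Delta\le\sqrt N$. The constraints defining $P$ are not perturbed.

**Lemma 4.1.** *Let $\mathcal B\subseteq E^m$ be convex, and let $b$ be a perturbed vector. The probability that $b\in\mathcal B$ but $B(b,\zeta)\not\subseteq\mathcal B$ is at most $m^{3/2}\zeta/\sigma$.*

**Proof.** In this event one of the $2m$ points $b\pm\zeta\sqrt m\,e_i$ is outside $\mathcal B$. Fix $i$, the sign, and the other coordinates of $b$. Then $b_i$ is confined to an interval of length at most $\zeta\sqrt m$, and its density is at most $1/(2\sigma)$. ∎

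**Theorem 4.2.** *In Model A, with probability at least $1-\delta$, either (1.3) is infeasible or both of the following hold.*

(a) *The function $w$ is $\kappa$-regular, with $G=6d/\delta$.*

(b) *Let $X^*$ be the set of solutions of the subproblem at $\pi^*$. Call a priced row binding if it is an equation or if $\pi_i^*>0$. The optimal solution $x^*$ of (1.3) is the only point of the affine hull of $X^*$ satisfying all binding rows with equality.*

**Proof.** Let $Y=\{y\in E^m:y_i\ge0\text{ for }i\in I\}$ and $Z=P\times Y$. Write $z=(x,y)$, and let $\mathcal N$ denote normal cones. The primal-dual optimality conditions for (1.3) are

$$u\in Mz+\mathcal N_Z(z),\qquad u=-(c,b),\qquad M(x,y)=(A^Ty,-Ax). \tag{4.1}$$

The matrix $M$ is skew and has norm at most 1. We shall discard four events, each of probability at most $\delta/4$.

*Step 1: boundedness and the error bound.* By Markov's inequality we may assume $|u|\le5d/\delta$. Then $|Ax-b|\le G$ on $P$.

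Apply Lemma 4.1 to the set of feasible right-hand sides, with $\zeta=\sigma\delta/(4m^{3/2})$. We may assume that if $b$ is feasible, so is every point within $\zeta$ of it. Put

$$W(y)=\min_{x\in P}\{c\cdot x+y\cdot(Ax-b)\}.$$

Let $y^*\ne0$ maximize $W$ on $Y$, and let $x$ be feasible for the right-hand side $b-\zeta y^*/|y^*|$. Then $W(0)\le W(y^*)\le c\cdot x-\zeta|y^*|$, so $|y^*|\le\sqrt N|c|/\zeta$. Thus every solution of (4.1) has norm at most $R/2$, where $R=50d^3/(\sigma\delta^2)$.

The map $T=M+\mathcal N_{Z\cap B(0,R)}$ is maximal monotone and does not depend on $u$. It agrees with the map in (4.1) for $|z|<R$. By Theorem 3.1 we may assume that (3.1) holds for $T$, with $\Lambda=4C_1d^{5/2}R/(\sigma\delta)$.

*Step 2: cells.* For a face $F=F_0\times F_1$ of $Z$, let $\mathcal N(F)$ be the normal cone at its relative interior points. Define the *cell* $Q_F=F+\mathcal N(F)$. The cells cover $E^d$ and have disjoint interiors.

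Write each $p\in E^d$ as $p=z+r$, with $z=\Pi_Zp$, and set $\Psi(p)=Mz+r$. This is Robinson's normal map [19]. It is 2-Lipschitz and affine on each cell. The solutions $z$ of (4.1) correspond to the points $p=z+u-Mz$ of $\Psi^{-1}(u)$, so this set is convex.

Call $F$ *nonsingular* if $\Psi$ is injective on $Q_F$. The images of the other cells form a null set. For $u$ outside this set, $\Psi^{-1}(u)$ is finite and convex, and so has at most one point. The images of the nonsingular cells therefore overlap only in null sets.

*Step 3: moving into a cell.* We may assume that every inequality defining $P$ is tight somewhere on $P$. Its slacks at the vertices are then integers.

Let $x^\circ$ be the average of $\dim F_0+1$ affinely independent vertices of $F_0$. Any inequality not tight on all of $F_0$ has slack at least $1/(N+1)\ge1/d$ at $x^\circ$. Hence $F_0$ contains the ball of radius $1/(d\Delta)$ about $x^\circ$ in its affine hull.

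Among the inequalities tight on $F_0$, choose a maximal set with linearly independent normals, and let $a^\circ$ be the sum of these normals. Then $|a^\circ|\le N\Delta$, and

$$a^\circ\cdot(x^\circ-x')\ge1\quad\text{for every vertex }x'\text{ of }P\text{ outside }F_0. \tag{4.2}$$

Since $P$ has diameter at most $\sqrt N$, the cone $\mathcal N(F_0)$ contains the ball of radius $1/(d\Delta)$ about $a^\circ$ in its linear span.

Put $\tau=\sigma\delta/(60d^{3/2}\Delta)$. Write $p\in Q_F$ as $(x,y)+(r_x,r_y)$. Define an affine map $H_F:Q_F\to Q_F$ by the following changes:

- replace $x$ by $(1-\tau)x+\tau x^\circ$, and $r_x$ by $r_x+\tau a^\circ$;
- for each $i\in I$, subtract $\tau$ from $(r_y)_i$ if $y_i$ vanishes on $F_1$, and otherwise add $\tau$ to $y_i$.

Call the points of $H_F(Q_F)$ *deep*. The ball of radius $\tau/(d\Delta)$ about a deep point lies in $Q_F$. The map $H_F$ has determinant at least $(1-\tau)^N$ and moves points by at most $3\tau d\Delta$.

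For nonsingular $F$, the affine map $\Psi H_F\Psi^{-1}$ sends $\Psi(Q_F)$ into itself. It has the same determinant as $H_F$, and moves points by at most $\theta=6\tau d\Delta$. Let $\phi$ be the density of $u$, and $\bar u$ its mean. A change of variables gives

$$\Pr\{u\in\Psi H_F(Q_F)\}\ge\int_{\Psi(Q_F)}\Big(1-N\tau-\frac{\theta|u-\bar u|}{\sigma^2}-\frac{\theta^2}{2\sigma^2}\Big)\phi(u)\,du .$$

Sum over the nonsingular faces, using Step 2. The probability that (4.1) is solvable but $u$ is not the image of a deep point of a nonsingular cell is at most

$$N\tau+\frac{\theta\sqrt d}{\sigma}+\frac{\theta^2}{2\sigma^2}\le\frac\delta4 .$$

This is the fourth discarded event. Note that the number of cells does not enter the estimate.

*Step 4: sharpness.* Suppose now that (1.3) is feasible. Then $u=\Psi(p^*)$ for a deep point $p^*$ of a nonsingular cell $Q_F$. Let $z^*=(x^*,y^*)=\Pi_Zp^*$. For $C$ large enough,

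$$\alpha=\frac G\kappa\le\frac{\tau}{4d\Delta\Lambda},\qquad \frac1\kappa\le\frac{\tau}{2\sqrt d},\qquad R\le\kappa .$$

Replace $b$ by $b-s$, where $|s|\le\alpha$, so that $u$ becomes $u'=u+(0,s)$. Choose $z'$ with $u'\in T(z')$. By (3.1), $|z'-z^*|\le\Lambda\alpha<1$. Hence $|z'|<R$, and $z'$ solves (4.1) for $u'$. The corresponding point $p'$ satisfies

$$|p'-p^*|\le(2\Lambda+1)\alpha<\tau/(d\Delta),$$

and so lies in the same cell $Q_F$.

On this cell the linear part of $\Psi$ is

$$(\dot x,\dot y,\dot r_x,\dot r_y)\mapsto(A^T\dot y+\dot r_x,\ -A\dot x+\dot r_y). \tag{4.3}$$

For the displacement $p'-p^*$ the first component vanishes. Thus $(0,\dot y,\dot r_x,0)$ is in the kernel, and nonsingularity gives $\dot y=0$.

It follows that $y^*$ maximizes $W(y)+s\cdot y$ on $Y$ for every $|s|\le\alpha$. Equivalently,

$$w^*-W(y)\ge\alpha|y-y^*|\qquad(y\in Y). \tag{4.4}$$

By linear programming duality, $w(\pi)$ is the maximum of $W(y)$ over those $y\in Y$ whose first $n$ coordinates are $\pi$. Let $\pi^*$ consist of the first $n$ coordinates of $y^*$. Then (4.4) gives property (i).

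Since $p^*$ is deep, each $y_i^*$ with $i\in I$ is zero or at least $\tau$. This gives (iii).

*Step 5: identification of columns.* At $p^*$ we have $r_x=-(c+A^Ty^*)$. Depth and (4.2) give

$$(c+A^Ty^*)\cdot(x'-x^*)\ge\tau\quad\text{for every vertex }x'\text{ of }P\text{ outside }F_0. \tag{4.5}$$

Let $\pi\in S$ satisfy $|\pi-\pi^*|\le\rho$, and extend it to $y\in Y$ with $W(y)=w(\pi)$. By (4.4),

$$|y-y^*|\le G\rho/\alpha=1/\kappa\le\tau/(2\sqrt d).$$

Any solution $x$ of the subproblem at $\pi$ minimizes $(c+A^Ty)\cdot x$ on $P$, and satisfies complementary slackness with $y$ on the unpriced rows. By (4.5), $x\in F_0$.

For $i\in I$ we have $y_i>0$ whenever $y_i^*>0$. So $x$ also satisfies complementary slackness with $y^*$ on the unpriced rows. Hence $x\in X^*$, which proves (ii).

For (b), apply the same argument with $\pi=\pi^*$. Every point of $X^*$ lies in $F_0$, and is tight on each unpriced row that is an equation or has $y_i^*>0$.

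Now let $x$ be in the affine hull of $X^*$ and tight on the binding rows, as $x^*$ is. Then $\dot x=x-x^*$ is parallel to $F_0$, and $A\dot x$ lies in the span of $\mathcal N(F_1)$. So $(\dot x,0,0,A\dot x)$ is in the kernel of (4.3), and $x=x^*$. ∎

## 5. The general piecewise linear problem

When the column costs are perturbed independently, no structure is required of the columns.

**Theorem 5.1.** *In Model B, with probability at least $1-\delta$, either (1.2) is infeasible or the following holds. The function $w$ is $\kappa$-regular with $G=2$, and exactly $n+1$ columns, with affinely independent $v_k$, attain the minimum at $\pi^*$.*

**Proof.** Feasibility means that $b$ is in the convex hull of the $a_k$, and then $|v_k|\le2$. Again we discard four events of probability at most $\delta/4$.

Put $\Gamma=\sqrt{2\log(8K/\delta)}$ and $\zeta=\sigma\delta/(4n^{3/2})$. We may assume that all $|c_k|\le1+\Gamma$. By Lemma 4.1 we may assume that a feasible $b$ has $B(b,\zeta)$ inside the hull. Then $w(\pi)\le1+\Gamma-\zeta|\pi|$, while $w(0)\ge-1-\Gamma$. So every maximizer has norm at most $R/2$, where $R=8\Gamma/\zeta$.

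Condition on $c$. Apply Theorem 3.1, with $u=-b$, to the subdifferential of the convex function $-\min_k\{c_k+\pi\cdot a_k\}$ restricted to $B(0,R)$. With $\Lambda=4C_1n^{5/2}R/(\sigma\delta)$, we may assume that

$$|\pi-\pi^*|\le\Lambda|v|\quad\text{for }|\pi|<R\text{ and every subgradient }v\text{ of }w\text{ at }\pi. \tag{5.1}$$

For almost every feasible $b$, a basic solution of (1.2) has $n+1$ positive weights, on affinely independent columns. For almost every $c$, the columns of an optimal basic solution are the only ones attaining the minimum at $\pi^*$. Fix such a $b$, and let $C_J$ be the set of cost vectors for which this set of columns is $J$.

Put $\tau=\sigma\delta/(16n\Gamma)$. Subtracting $\tau$ from each $c_k$, $k\in J$, maps $C_J$ into itself. Afterwards every other column exceeds the minimum at $\pi^*$ by at least $\tau$.

Compare densities as in Step 3 above, and sum over the disjoint sets $C_J$. The expected largest perturbation of a cost is at most $\sigma\Gamma$. So a gap smaller than $\tau$ has probability at most

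$$(n+1)\Big(\frac{\tau\Gamma}{\sigma}+\frac{\tau^2}{2\sigma^2}\Big)\le\frac\delta4 .$$

Discard this event. Within distance $\tau/4$ of $\pi^*$, only columns of $J$ now attain the minimum.

The simplex spanned by $\{v_k:k\in J\}$ has $0$ in its interior. Let $v$ be its boundary point nearest to $0$. It lies on a facet with outer normal $v/|v|$, so it is a subgradient of $w$ at $\pi^*-(\tau/4)v/|v|$. By (5.1), $|v|\ge\tau/(4\Lambda)$.

The simplex contains the ball $B(0,|v|)$, and therefore

$$w(\pi)\le w^*+\min_{k\in J}v_k\cdot(\pi-\pi^*)\le w^*-\frac{\tau}{4\Lambda}|\pi-\pi^*|.$$

Since $\Lambda/\tau=O(n^5\Gamma^2\sigma^{-3}\delta^{-3})$, the function $w$ is $\kappa$-regular when $C$ is large enough. ∎

The perturbation of $b$ cannot be dropped, whatever step sizes are used. For $0<\theta\le1/10$, let $-w$ be the maximum of the five functions

$$\pm\pi_2-\theta\pi_1,\qquad\pm2\pi_2+2\theta\pi_1-3,\qquad\pi_1-1,$$

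with each constant term changed by at most $1/10$. After division by 4 the data fit Model B, and also Model A with $P$ a simplex, except that $b=0$ is held fixed. The maximizer has $\pi_1^*>0.72$ and $|\pi_2^*|\le0.1$.

Consider $\psi=\pi_1-\theta|\pi_2|$. A step of any length using one of the last three pieces does not increase $\psi$. One of the first two pieces is active only if $|\pi_2|\le3.2-3\theta\pi_1$, and a step using it ends with $\psi$ at most the old value of $\pi_1+\theta|\pi_2|$.

Starting from $0$, we therefore have $\psi\le7\theta j$ after $j$ steps. Coming within $1/5$ of $\pi^*$ requires $\psi\ge1/2$, and so takes at least $1/(14\theta)$ steps.

## 6. Establishing optimality

Averaging the columns of one run satisfies the priced rows only approximately. We obtain exact feasibility by surrounding the right-hand side with several such averages.

Let $\hat\pi\in S$ be within $\rho$ of $\pi^*$. For each of the $2n$ vectors $s=\pm\frac12\alpha e_i$, start at $\hat\pi$ and take $L=\lceil25\sqrt n\,\kappa^2\rceil$ steps

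$$\pi^{j+1}=\Pi_S\big(\pi^j+t\,(v(\pi^j)+s)\big),\qquad t=\frac{\alpha\rho}{6G^2}. \tag{6.1}$$

The *core problem* is (1.2) restricted to the columns generated by these runs.

**Theorem 6.1.** *If $w$ is $\kappa$-regular, then every core column attains the minimum at $\pi^*$. The core problem is feasible and has value $w^*$.*

**Proof.** By (2.2), the distances to $\pi^*$ before and after a step (6.1) satisfy

$$D_+^2\le D^2-t\alpha D+4t^2G^2 .$$

Thus the distance does not increase when $D\ge2\rho/3$. Each step has length at most $2tG\le\rho/3$, so all iterates stay within $\rho$ of $\pi^*$. Property (ii) now gives the first assertion.

Write a step as $\pi^{j+1}-\pi^j=t(v(\pi^j)+s-\nu^j)$, with $\nu^j\in\mathcal N_S(\pi^{j+1})$. By (iii), this cone is contained in $\mathcal N_S(\pi^*)$. The averages $\bar v$ and $\bar\nu$ over one run satisfy

$$|\bar v-\bar\nu+s|\le\frac{2\rho}{Lt}<\frac{\alpha}{2\sqrt n}. \tag{6.2}$$

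Let $V$ be the convex hull of the core vectors $v_k$. Suppose that $0\notin V-\mathcal N_S(\pi^*)$. Then some unit vector $e$ has nonnegative inner product with every point of this convex set. One of the shifts has $e\cdot s\ge\alpha/(2\sqrt n)$, which contradicts (6.2).

Hence some convex combination of core columns has $\sum\mu_kv_k\in\mathcal N_S(\pi^*)$. It is feasible for (1.2), and its cost is

$$\sum\mu_kc_k=\sum\mu_k(c_k+\pi^*\cdot v_k)=w^*. \qquad ∎$$

**Proof of Theorem 1.1.** Part (a) follows from Theorems 2.1, 4.2 and 5.1.

For (b), take $\bar w=1+\sum_i|c_i|$ in Model A, where the $c_i$ are the coordinates of $c$, and $\bar w=2+\Gamma$ in Model B. Outside the discarded events, $1\le h\le\kappa$. By Theorem 2.1, $O(\kappa^2\log^2\kappa)$ steps reach a point $\hat\pi$ within $\rho$ of $\pi^*$. The core requires $2nL$ more evaluations.

By (iii), the binding rows are the equations together with the rows having $\hat\pi_i>\rho$. Find weights $\mu_k$, of either sign, on the distinct core columns such that

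$$\sum_k\mu_k=1,\qquad\sum_k\mu_kv_{ki}=0\quad\text{for every binding row }i.$$

Theorem 6.1 shows that this linear system has a solution. In Model A, every solution gives $\sum\mu_kx_k=x^*$, by Theorem 4.2(b). In Model B, the solution is unique by affine independence, and so it is the optimal solution found in Theorem 6.1. ∎

## 7. Conclusions

The questions raised in [13] have affirmative answers in both of our models. Whatever the matrix, slight noise in the costs and right-hand sides makes the dual polynomially well conditioned with high probability. Step halving then converges linearly, and a core of polynomial size determines the exact solution. The underlying error bound is not special to linear programming.

The result has limits. Our exponents are large, and the halving periods they justify are much longer than those used in practice. The core is built from shifted runs; we have not proved a polynomial bound for consecutive columns of a single run. The exact solution obtained is that of the perturbed problem. In particular, the theorem does not cover the Held–Karp relaxation with its degrees fixed at two. The example in Section 5 shows that a guarantee for such problems would have to use their particular structure.
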